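# A Zero-Margin Analysis for Minimum Margin Maximization via the Duality Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

On noisy data the largest attainable minimum margin is often zero, and it is attained by a vote in which the base classifiers cancel. Margin bounds say nothing about such a vote. Yet in the experiments of Wang et al. (2011), LP-AdaBoost comes close to AdaBoost on datasets where both its minimum margin and its Emargin are reported as 0.000. We ask what minimum margin maximization learns in this situation. We prove that if the linear program is solved by a path-following interior-point method, then the vanishing vote, divided by the duality gap, estimates the conditional mean of the label. For $T$ base classifiers, $n$ examples and label noise bounded away from zero, its squared error is at most an approximation term plus $O(T/n)$, however small the gap is. The resulting classification rate is minimax optimal. For a sufficiently rich sequence of base classifiers, the hard-margin program is therefore Bayes consistent whenever the labels are noisy everywhere. It becomes universally consistent if a quarter of the training labels are flipped at random. We also determine, with the sharp constant, how much a solver can lose by leaving the central path.

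## 1. Introduction

The margin theory of Schapire et al. (1998) attributes the success of boosting to large margins on the training set. Breiman (1999) and Grove and Schuurmans (1998) tested it by maximizing the minimum margin. The latter did so with a linear program, in an algorithm called LP-AdaBoost. Larger minimum margins did not give smaller test errors, and Wang et al. (2011) accounted for this with a sharper bound based on the Equilibrium margin (Emargin). Margin bounds have since been improved further (Gao and Zhou, 2013), and versions of optimal order are now known (Larsen and Schalburg, 2025; Høgsgaard, 2026).

These bounds need positive margins. On non-separable data, maximizing the minimum margin appears to be pointless, and Wang et al. note that their consistency theorem has no counterpart for it. The usual remedy is to add slack variables (Rätsch et al., 2001; Demiriz et al., 2002). The standard consistency theorems for boosting concern the regularized or early-stopped minimization of an average loss (Lugosi and Vayatis, 2004; Bartlett and Traskin, 2007).

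Table 3 of Wang et al. (2011) is hard to reconcile with this view. On seven of its twelve datasets the minimum margin of LP-AdaBoost is 0.000. On Letter, Magic04 and Waveform, the Emargin is 0.000 as well, so the vote is essentially zero or wrong on most training examples. The test errors on these three are nevertheless 0.202, 0.265 and 0.104, against 0.190, 0.230 and 0.096 for AdaBoost. **What does minimum margin maximization learn when the maximum is zero?**

We show that although the optimum can be useless, the direction from which an interior-point method approaches it is a good classifier. Our main result is a finite-sample bound of optimal order, with no assumption on the distribution of the instances. A second bound covers arbitrary solvers and base classifiers chosen from the data, as in LP-AdaBoost. It depends on one computable number, which measures how evenly the duality gap is shared among the examples. To our knowledge, these results give the first consistency theorem for the hard-margin program on non-separable samples.

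The closest earlier work is that of Rätsch et al. (2000), who interpreted boosting algorithms as exponential barrier methods for this program. The limiting behavior of interior-point trajectories is classical (Adler and Monteiro, 1991), and Trafalis and Malyscheff (2002) used the analytic center of the version space as a classifier. Liang and Sur (2022) analyzed maximum margin boosting in the separable regime, and Montanari et al. (2024) studied negative margins on the sphere, both under Gaussian-type models. Ji and Telgarsky (2019) described gradient descent on non-separable data, where a statistical loss is given in advance. In our setting the objective can contain no information about the labels, and it is the solver that supplies the loss.

Section 2 gives the background. Section 3 states the bounds, Section 4 explains them, and Section 5 treats consistency. The proofs are in Section 6. Section 7 gives examples that mark the limits of the results, and Section 8 concludes.

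## 2. Background

Let $\mathcal S$ consist of $n$ independent examples from a distribution $\mathcal D$ on $\mathcal X\times\{-1,+1\}$. Subscripts $\mathcal D$ and $\mathcal S$ indicate true and empirical averages, and a plain $E$ averages over the sample. All selections are assumed measurable. Write
$$\eta(x)=P_{\mathcal D}(y=1\mid x),\qquad u(x)=2\eta(x)-1 .$$
Let $L(f)=P_{\mathcal D}(\operatorname{sgn}f(x)\ne y)$, with $\operatorname{sgn}0=1$, and let $L^*=L(u)$ be the Bayes error.

Let $H=\{h_1,\dots,h_T\}$ be a set of $\pm1$-valued base classifiers with convex hull $C(H)$. Let $K(H)$ be the cone of functions $\sum_t b_th_t$ with $b_t\ge0$. We call $B=\sum_tb_t$ the *weight* of such a combination.

For $f=\sum_t\beta_th_t$, the minimum margin program and its dual are
$$\begin{aligned}
&\max\ m &&\text{s.t.}\quad s_i:=y_if(x_i)-m\ge0,\quad \beta_t\ge0,\quad \textstyle\sum_t\beta_t=1,\\
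&\min\ \nu &&\text{s.t.}\quad e_t:=\textstyle\sum_iw_iy_ih_t(x_i)\le\nu,\quad w_i\ge0,\quad \sum_iw_i=1 .
\end{aligned}\tag{1}$$
LP-AdaBoost solves (1) for the classifiers selected by AdaBoost. Denote the optimal value by $\rho$. We study the case $\rho\ge0$. This always holds if $0\in C(H)$, which can be arranged by adding $-h_1$ to $H$.

The difficulty with noise is easy to see. Fix $H$ with $0\in C(H)$, and suppose $0<\eta<1$. The base classifiers divide $\mathcal X$ into finitely many cells, and eventually every cell of positive probability contains both labels. From then on,
$$\min_i y_if(x_i)=-\operatorname{ess\,sup}|f|\qquad\text{for all }f\in C(H).\tag{2}$$
This objective does not depend on $\eta$, and its maximizers vanish almost everywhere. Near-optimality gives no information either, since $\varepsilon f$ is $\varepsilon$-optimal for every $f\in C(H)$.

An interior-point method produces *interior pairs* $(\beta,m;w,\nu)$, that is, feasible points of both programs at which all inequalities are strict. The duality gap of such a pair is
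$$\Delta:=\nu-m=\sum_{i=1}^n w_is_i+\sum_{t=1}^T\beta_t(\nu-e_t).\tag{3}$$
Put $\mu=\Delta/(n+T)$, and write the $n+T$ summands in (3) as $\mu(1+\epsilon_j)$. The pair is *central* if $\epsilon=0$, and *nearly central* if $\|\epsilon\|_2\le1/2$. For each $\Delta>0$ there is exactly one central pair. Its primal part maximizes the strictly concave function
$$\frac m\mu+\sum_i\log s_i+\sum_t\log\beta_t .\tag{4}$$

The standard short-step method (Wright, 1997, Chapter 5) maintains $\|\epsilon\|_2\le0.4$ and multiplies the gap by exactly $1-0.4/\sqrt{n+T}$ at each step. It can be started from $\beta_t=1/T$, $w_i=1/n$, $m=-4n$, $\nu=4T$. Its iterates are then nearly central, with gaps that do not depend on the data.

## 3. Bounds at Zero Margin

The vote should be measured in units of the duality gap.

**Definition 1** *The normalized vote of an interior pair is $g=f/\Delta$. Let $\bar g$ be its truncation to $[-1,1]$. The squared error and the imbalance of the pair are*
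$$\mathcal E=E_{\mathcal D}(\bar g-u)^2,\qquad \kappa=1-\frac1n\sum_{i=1}^n\sqrt{\frac{n\,w_is_i}{\Delta}} .$$

The imbalance lies in $[0,1]$. It is small when the examples contribute about $\Delta/n$ each to (3). For a nearly central pair, the inequality $\sqrt{1+\epsilon_i}\ge1-|\epsilon_i|$ gives
$$\kappa\le \frac Tn+\frac1{2\sqrt n}.\tag{5}$$
Normalization does not change the sign of $f$, and $|u|\le|\bar g-u|$ wherever that sign differs from the sign of $u$. Hence
$$L(f)-L^*=E_{\mathcal D}\big(|u|\,I[\operatorname{sgn}f\ne\operatorname{sgn}u]\big)\le\sqrt{\mathcal E}.\tag{6}$$
If $|u|\ge\gamma>0$ everywhere, the same identity gives $L(f)-L^*\le\mathcal E/\gamma$.

Call $g^\circ\in K(H)$ *admissible* if $|g^\circ|<1$ everywhere. Define the approximation term
$$\alpha(\Delta)=\inf\big\{2\chi^2(g^\circ)+3B\Delta\big\},\qquad \chi^2(g^\circ)=E_{\mathcal D}\frac{(u-g^\circ)^2}{1-(g^\circ)^2},$$
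where the infimum is over admissible $g^\circ$ and $B$ is the weight of $g^\circ$. Finally, for $0<\tau\le1/2$, let
$$\pi(\tau)=P_{\mathcal D}\big(\min(\eta,1-\eta)<\tau\big)$$
be the mass of the nearly noiseless instances. The following is our main result.

**Theorem 2** *Fix $H$ with $0\in C(H)$, a gap $\Delta>0$ and $\tau\in(0,1/2]$. For every $\mathcal D$ and $n$, the central pair with gap $\Delta$ satisfies*
$$E\,\mathcal E\le\alpha(\Delta)+10\,\pi(\tau)+\frac{55\,T}{\tau n}.\tag{7}$$
*Any nearly central pair with gap $\Delta$, chosen in any way from $\mathcal S$, satisfies (7) with the right-hand side multiplied by $16$.*

The bound can only improve as $\Delta$ decreases. The gap is therefore not a regularization parameter that must be tuned, and the solver need not be stopped early. When $u\in K(H)$, the resulting rate is optimal.

**Corollary 3** *In the setting of Theorem 2, suppose that $u\in K(H)$ has weight $B$ and that $\tau\le\eta\le1-\tau$. Then every nearly central pair with gap $\Delta$ satisfies*
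$$E\,L(f)-L^*\le4\sqrt{3B\Delta+\frac{55\,T}{\tau n}} .$$
*Conversely, for $1\le k\le n$ there is an $H$ with $T\le2k+2$ for which every learning rule has expected excess error at least $\frac1{10}\sqrt{k/n}$ on some such distribution with $\tau=1/4$.*

The last result of this section allows any solver, a data-dependent gap and data-dependent base classifiers. Let
$$\xi=\sup_{G\in\operatorname{span}H,\ a\in\mathbb R}\big|P_{\mathcal D}(yG(x)>a)-P_{\mathcal S}(yG(x)>a)\big| .$$

**Theorem 4** *For every sample, every $H$ with $\rho\ge0$, every interior pair and every $\tau\in(0,1/2]$,*
$$\mathcal E\le\alpha(\Delta)+8\kappa+8\pi(\tau)+\frac{12\,\xi}{\tau}.\tag{8}$$

The coefficient $8$ of $\kappa$ cannot be reduced (Example 1).

For fixed $H$, the sets defining $\xi$ have VC dimension at most $T+1$. Thus $E\xi\le C\sqrt{T/n}$ for an absolute constant $C$ (Devroye and Lugosi, 2001, Chapters 3 and 4).

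Suppose instead that $h_1,\dots,h_T$ are selected from a class of VC dimension $d$, for instance by AdaBoost. By Sauer's lemma, all the possible sets together have at most $(2n+1)^{dT+T+1}$ traces on $2n$ points. The inequality of Vapnik and Chervonenkis (1971) then gives
$$\Pr(\xi>t)\le4(2n+1)^{dT+T+1}e^{-nt^2/8}.$$
So (8) applies to LP-AdaBoost itself whenever its optimal value is nonnegative.

## 4. Explanation of the Bounds

For $m<0$, the middle term of (4) equals
$$n\log|m|+\sum_i\log\Big(1+y_i\frac{f(x_i)}{|m|}\Big).$$
Up to a constant, the sum is the log-likelihood of the model $P(y\mid x)=\frac12\big(1+yf(x)/|m|\big)$. The objective (2) records only which constraints occur, whereas the barrier also records how often they occur. As $f$ and $m$ shrink together, their ratio keeps this information. The next theorem identifies the limit, whether or not the model is correct.

**Theorem 5** *Fix $H$ with $0\in C(H)$. Suppose that every $G\in K(H)$ with $yG(x)\ge0$ almost surely vanishes almost surely, as is the case when $0<\eta<1$. Then*
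$$g^*=\arg\max_{G\in K(H)}E_{\mathcal D}\log\big(1+yG(x)\big)$$
*exists and is unique up to null sets, where $\log t=-\infty$ for $t\le0$. For almost every sequence of examples, any interior pairs with $\Delta_n\to0$ and $\kappa_n\to0$ satisfy $f_n/\Delta_n\to g^*$ almost everywhere.*

The criterion $\sum_i\log(1+y_iG(x_i))$ is familiar as the dual form of empirical likelihood (Owen, 1990). Theorem 5 shows that at zero margin, the hard-margin program and AdaBoost can be compared through two losses, $-\log(1+z)$ and $e^{-z}$. Neither is always better (Examples 3 and 4).

The Emargin cannot detect this. In the situation of (2), every margin has absolute value less than $\Delta$. Running the solver longer therefore drives the Emargin, like every other margin, to zero, while (7) continues to hold. This is the pattern in the three datasets mentioned in the introduction.

## 5. Consistency

Call a sequence $h_1,h_2,\dots$ *boundedly dense* if every measurable function with values in $[-1,1]$ is an $L^2(\mathcal D)$ limit of finite nonnegative combinations of the $h_t$ that also take values in $[-1,1]$.

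On $\mathbb R^k$, the decision trees with at most $k+1$ leaves and rational thresholds have this property for every $\mathcal D$. They are closed under negation, and their span contains the indicators of rational orthants (compare Breiman, 2004). It therefore contains all step functions on finite rational grids. These are dense in $L^2(\mathcal D)$ and closed under truncation.

**Theorem 6** *Let $h_1,h_2,\dots$ be boundedly dense, with $h_2=-h_1$. Let $T_n\to\infty$ and $T_n/n\to0$. Let $f_n$ come from an interior pair for $\{h_1,\dots,h_{T_n}\}$ such that $\Delta_n\to0$ and $\kappa_n\to0$ in probability.*

1. *If $0<\eta<1$ almost everywhere, then $E\,L(f_n)\to L^*$.*
2. *If each training label is first flipped independently with probability $1/4$, then $E\,L(f_n)\to L^*$ for every $\eta$. Here the errors refer to the original distribution.*

By (5), the condition on $\kappa_n$ is automatic for nearly central pairs. The gap may tend to zero arbitrarily fast. With the trees above, the second part gives a universally consistent rule.

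## 6. Proofs

### 6.1 Two Lemmas

Consider an interior pair with $\nu\ge0$. By weak duality, this holds whenever $\rho\ge0$. Then $-m\le\Delta$, so
$$p(x,y):=\max\{1+yg(x),0\}\ \ge\ \frac{yf(x)-m}{\Delta}.\tag{9}$$
For $g^\circ\in K(H)$ of weight $B$, put $p^\circ=1+yg^\circ(x)$. Wherever $p^\circ>0$, define
$$\psi=\frac{p^\circ-p}{p^\circ+p}\in[-1,1].$$
The idea of replacing a log-likelihood ratio by this bounded ratio comes from the analysis of maximum likelihood over convex classes (van de Geer, 2000).

**Lemma 7** *If $p^\circ>0$, $W\ge0$ and $0\le a\le Wp$, then*
$$\psi\le\frac{Wp^\circ-1}2+\frac{a-1}2+2(1-\sqrt a).\tag{10}$$
*Consequently, if $m<0$ and $p^\circ>0$ on $\mathcal S$, then*
$$E_{\mathcal S}\psi\le B\Delta/2+2\kappa.\tag{11}$$

**Proof of Lemma 7.** We have $(Wp^\circ+a)p\ge a(p^\circ+p)$. The arithmetic-geometric mean inequality therefore gives
$$\frac{Wp^\circ+a}{2}+\frac{2p}{p^\circ+p}\ge2\sqrt a .$$
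This is (10), since $\psi=1-2p/(p^\circ+p)$.

At the $i$th example take $W=nw_i$ and $a=nw_is_i/\Delta$, which (9) permits. By (3), the average of $a$ is at most $1$. The average of $Wp^\circ-1$ is $\sum_iw_iy_ig^\circ(x_i)\le B\nu\le B\Delta$. Averaging (10) gives (11). ■

**Lemma 8** *Let $g^\circ$ be admissible, and let $U=\{x:|f(x)|\ge-m\}$. Then*
$$\mathcal E\le4E_{\mathcal D}\psi+2\chi^2(g^\circ)+8P_{\mathcal D}(U),\tag{12}$$
$$P_{\mathcal D}(U)\le\pi(\tau)+\frac1\tau P_{\mathcal D}\big(yf(x)\le m\big).\tag{13}$$

**Proof of Lemma 8.** If $x\notin U$, then $|g(x)|<1$. Put $c=(g+g^\circ)/2$, so that $\psi=y(g^\circ-g)/(2+2yc)$. Since $E_{\mathcal D}[y/(1+yc)\mid x]=(u-c)/(1-c^2)$,
$$4E_{\mathcal D}[\psi\mid x]=\frac{(u-g)^2-(u-g^\circ)^2}{1-c^2}\ge(u-g)^2-\frac{2(u-g^\circ)^2}{1-(g^\circ)^2}.$$
Here we used $1\ge1-c^2\ge(1-(g^\circ)^2)/2$. If $x\in U$, then $(\bar g-u)^2\le4\le4E_{\mathcal D}[\psi\mid x]+8$. Integrating gives (12).

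At each $x\in U$, one of the two labels satisfies $yf(x)\le m$. Outside a set of mass $\pi(\tau)$, this label has conditional probability at least $\tau$. This gives (13). ■

Note that $U=\mathcal X$ when $m\ge0$.

### 6.2 Proof of Theorem 2

We compare the solution on $\mathcal S$ with the central pair obtained after adding a test example. Leave-one-out arguments based on leverage scores were used for regression by Forster and Warmuth (2002) and Mourtada and Gaïffas (2022). Leverage scores also govern the deletion of constraints in the cutting-plane method of Vaidya (1996).

Let $(x,y)$ be an independent example. A superscript $+$ refers to the central pair for the $n+1$ examples with the same $\mu$. Since $0\in C(H)$ forces $T\ge2$, its gap satisfies $\Delta^+\le4\Delta/3$.

The enlarged program has $N=n+1+T$ slacks $\ell_j(v)$, namely the $s_i$ and the $\beta_t$. They are affine functions of $v=(\beta,m)$. Give the new example the index $0$, and set
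$$r_j(v)=\frac{\ell_j(v)}{\ell_j(v^+)}-1 .$$
As $v$ ranges over the affine space $\sum_t\beta_t=1$, the vector $r(v)$ ranges over a linear subspace of $\mathbb R^N$ of dimension at most $T$. Let $\lambda$ be the $(0,0)$ entry of the orthogonal projection onto this subspace. The projection has trace at most $T$, and the examples are exchangeable. Hence
$$r_0^2\le\lambda\|r\|_2^2,\qquad E\lambda\le\frac T{n+1}.\tag{14}$$

**Lemma 9** *Let $v$ be the primal part of an interior pair for $\mathcal S$ with gap $\Delta$, and let $r=r(v)$.*

1. *If the pair is central and $\lambda<1/4$, then $|r_0|\le4\lambda$.*
2. *If the pair is nearly central and $\lambda\le1/8$, then $|r_0|\le\sqrt{5\lambda}$ and $|m-m^+|\le\mu\sqrt{5N}$.*

**Proof of Lemma 9.** Identity (3) uses only the equality constraints, so it remains valid when the primal point is replaced by any other point with $\sum_t\beta_t=1$. Apply it to the dual part of the enlarged pair at $v$ and at $v^+$, and subtract. Then do the same with the dual part of the pair for $\mathcal S$. The two results are
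$$\sum_jr_j=\frac{m^+-m}{\mu}=\sum_{j\ne0}(1+\epsilon_j)\frac{r_j}{1+r_j},\tag{15}$$
where $1+r_j>0$ for $j\neq0$. Therefore
$$-r_0=\sum_{j\ne0}\frac{r_j(r_j-\epsilon_j)}{1+r_j}.\tag{16}$$
Let $R^2=\sum_{j\ne0}r_j^2$ and $\sigma^2=\lambda/(1-\lambda)$. By (14), $|r_0|\le\sigma R$. We may assume $R>0$.

In the first case $\epsilon=0$, so (16) gives $\sigma R\ge R^2/(1+R)$. Since $\sigma^2<1/3$, it follows that $R\le\sigma/(1-\sigma)$, and
$$|r_0|\le\frac{\lambda}{(1-\lambda)(1-\sigma)}\le4\lambda .$$

In the second case, a term of (16) is negative only if $r_j$ lies between $0$ and $\epsilon_j$. Its numerator is then at least $-\epsilon_j^2/4$, and its denominator is at least $1/2$. So the negative terms sum to at least $-1/8$. The other terms have denominators at most $1+R$, and their numerators sum to at least $R^2-R/2$. Hence
$$\sigma\ge\frac{R-1/2}{1+R}-\frac1{8R}.$$
If $R\ge2$, this gives $\sigma\ge7/16$, contradicting $\sigma^2\le1/7$. Thus $\|r\|_2^2\le(1+\sigma^2)R^2<5$. The two claims now follow from (14) and (15). ■

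**Proof of Theorem 2.** First consider the central pair. By Lemma 9, $\lambda<1/4$ implies $yf(x)>m$. Markov's inequality and (14) give
$$E\,P_{\mathcal D}\big(yf(x)\le m\big)\le\frac{4T}{n+1}.$$
Put $b=\pi(\tau)+4T/(\tau n)$. By (13), $E\,P_{\mathcal D}(U)\le b$. The same estimate holds for a sample of size $n+1$. Since $m^+\ge0$ implies $U^+=\mathcal X$, we also obtain $\Pr(m^+\ge0)\le b$.

Fix an admissible $g^\circ$ of weight $B$. We apply (10) at the new example, with
$$W=(n+1)w_0^+=\frac{(n+1)\mu}{\ell_0(v^+)},\qquad a=\frac{n+1}{n+T}\max\{1-4\lambda,0\}.$$
The condition $a\le Wp$ follows from (9) and Lemma 9. Since $0\le a\le1$, we have $\sqrt a\ge a$, and so
$$\psi(x,y)\le\frac{Wp^\circ-1}{2}+\frac32(1-a)\le\frac{Wp^\circ-1}{2}+\frac32\Big(4\lambda+\frac Tn\Big).$$
By exchangeability,
$$E(Wp^\circ-1)=E\sum_{i=0}^nw_i^+y_ig^\circ(x_i).$$
The sum is always at most $1$. When $m^+<0$, it is at most $B\nu^+\le B\Delta^+$. Therefore
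$$E\,E_{\mathcal D}\psi\le\frac{B\Delta^++b}{2}+\frac{15\,T}{2n}.$$
Substituting in (12),
$$E\,\mathcal E\le2\chi^2(g^\circ)+2B\Delta^++10b+\frac{30\,T}n .$$
Since $2\Delta^+\le3\Delta$ and $\tau\le1/2$, taking the infimum over $g^\circ$ proves (7).

Now let $(\tilde f,\tilde m)$ come from a nearly central pair with the same gap. The symbols $f$, $m$, $v$ and $U$ still refer to the central pair. Suppose that $\lambda\le1/8$ and $x\notin U$. Then $\ell_0(v)\le2\Delta$, and the first part of Lemma 9 gives $\ell_0(v^+)\le4\Delta$. Applying the second part to both pairs, and recalling that $yf(x)=\ell_0(v)+m$, we get
$$|\tilde f(x)-f(x)|\le8\Delta\sqrt{5\lambda}+2\mu\sqrt{5N}.$$
As $\Delta=(N-1)\mu$, the squared difference of the normalized votes is at most $640\lambda+40/n$.

The excluded event has probability at most $8T/n+b$, and on it the truncated votes differ by at most $2$. So the expected squared difference of the truncated votes is at most
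$$\frac{692\,T}{n}+4b\le4\pi(\tau)+\frac{362\,T}{\tau n}.$$
This is at most $7$ times the right-hand side of (7). The inequality $(s+t)^2\le2s^2+2t^2$ gives the factor $16$. ■

### 6.3 Proof of Corollary 3

For $0<\varepsilon<1$, the function $(1-\varepsilon)u$ is admissible and has $\chi^2\le\varepsilon$. Hence $\alpha(\Delta)\le3B\Delta$. Also $\pi(\tau)=0$. The upper bound follows from Theorem 2, (6) and Jensen's inequality.

The lower bound is the usual hypercube argument of Assouad. Let $x$ be uniform on $\{1,\dots,k\}$. Let $H$ consist of the two constants and the functions $\pm(2I[x=j]-1)$, so that $K(H)$ contains every function. Let $u(j)=\pm a$ with independent uniform signs, where $a=\frac12\sqrt{k/n}$.

Two sign vectors that differ in one place give sample distributions with relative entropy
$$\frac nk\,a\log\frac{1+a}{1-a}\le\frac{8na^2}{3k}=\frac23 .$$
By Pinsker's inequality, their total variation distance is at most $1/\sqrt3$. Every rule therefore gets each sign wrong with probability at least $(1-1/\sqrt3)/2>1/5$. Its excess error, averaged over the signs, is at least $a/5$. ■

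### 6.4 Proof of Theorem 4

No training example satisfies $yf(x)\le m$. Hence (13) gives $P_{\mathcal D}(U)\le\pi(\tau)+\xi/\tau$. If $m\ge0$, then $P_{\mathcal D}(U)=1$, and (8) holds because $\mathcal E\le4$.

Suppose $m<0$, and let $g^\circ$ be admissible. For $-1<t<1$,
$$\{\psi>t\}=\Big\{y\big[(1-t)g^\circ(x)-(1+t)g(x)\big]>2t\Big\},$$
which is one of the sets defining $\xi$. Integrating over $t$ and using (11),
$$E_{\mathcal D}\psi\le E_{\mathcal S}\psi+2\xi\le B\Delta/2+2\kappa+2\xi .$$
Substitute this in (12), use $8\xi\le4\xi/\tau$, and take the infimum over $g^\circ$. ■

### 6.5 Proof of Theorem 5

Call a value of the vector $(yh_t(x))_{t\le T}$ an *atom* if it has positive probability. Let $Q$ be the set of functions $1+yG(x)$, with $G\in K(H)$, that are nonnegative on the atoms. We regard them as vectors indexed by the atoms.

The set $Q$ is a polyhedron containing the constant $1$. By assumption its recession cone is trivial, so it is compact. The strictly concave function $E_{\mathcal D}\log p$ thus has a unique maximizer $p^\circ=1+yg^*$ on $Q$, and $p^\circ>0$. First-order optimality gives
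$$E_{\mathcal D}(p/p^\circ)\le1\qquad\text{for all }p\in Q.\tag{17}$$

Almost surely, only atoms are observed, each of them eventually appears, and their frequencies converge. Once all have appeared, the assumption forces $m_n<0$, and (9) shows that $p_n=1+yf_n/\Delta_n$ belongs to $Q$. Since $|\psi_n|\le1$, inequality (11) gives $\limsup_nE_{\mathcal D}\psi_n\le0$.

With $z_n=p_n/p^\circ$, we have
$$\psi_n=\frac{1-z_n}{2}+\frac{(1-z_n)^2}{2(1+z_n)} .$$
The first term has nonnegative mean by (17). So the mean of the second tends to zero, and $z_n\to1$ on every atom. ■

### 6.6 Proof of Theorem 6

Given $0<\varepsilon<1$, choose a finite nonnegative combination $G$ with $|G|\le1$ and $E_{\mathcal D}(G-u)^2\le\varepsilon^2$. Then $g^\circ=(1-\varepsilon)G$ is admissible for all large $n$. It satisfies $1-(g^\circ)^2\ge\varepsilon$ and $E_{\mathcal D}(g^\circ-u)^2\le4\varepsilon^2$, so $\chi^2(g^\circ)\le4\varepsilon$. Its weight does not depend on $n$. Hence the approximation term in (8) tends to zero in probability.

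The same is true of $\kappa_n$ by assumption, and of $\xi$ because $E\xi\le C\sqrt{T_n/n}$. If $0<\eta<1$ almost everywhere, then $\pi(\tau)\to0$ as $\tau\to0$. Theorem 4 therefore gives $\mathcal E\to0$ in probability. Since $\mathcal E\le4$, the first part follows from (6).

Flipping the labels preserves the distribution of $x$ and replaces $u$ by $u/2$, so the first part applies to the flipped distribution. By the identity in (6), the excess error under the original distribution is exactly twice that under the flipped one. ■

## 7. Examples

In Examples 2 to 4, the *LP limit* is the function $g^*$ of Theorem 5.

**Example 1 (the cost of imbalance).** Let $\mathcal X$ be a single point, $H=\{1,-1\}$ and $0<u<1$. Let $\hat u$ be the mean of the labels, so that $|\hat u|<1$ for large $n$. For small $\varepsilon,\Delta>0$, the choice
$$f=-\varepsilon\Delta,\qquad m=-(1-\varepsilon)\Delta,\qquad \nu=\varepsilon\Delta,\qquad w_i=\frac1{n(1+y_i\hat u)}$$
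is an interior pair with gap $\Delta$ and excess error $u$. As $n\to\infty$ and $\varepsilon,\Delta\to0$,
$$\mathcal E\to u^2,\qquad \kappa\to1-\frac{\sqrt{1+u}+\sqrt{1-u}}2=\frac{u^2}8+O(u^4).$$
With $\tau=(1-u)/2$, all other terms of (8) tend to zero. Letting $u\to0$ shows that the coefficient $8$ is sharp. It also shows that no fixed positive bound on the imbalance ensures consistency.

**Example 2 (noise is needed).** Let $\mathcal X=\{\pm1\}^2$ and $H=\{\pm1,\pm x_1,\pm x_2\}$. Give $(1,1)$ probability $6/22$, give $(-1,-1)$ probability $2/22$, and give each other point probability $7/22$. Let
$$u=\tfrac58+\tfrac3{16}(x_1+x_2).$$
Then $u\in K(H)$, and only $(1,1)$ is noiseless. An affine function that vanishes at the other three points is zero, so Theorem 5 applies. The LP limit is
$$g^*=\tfrac34+\tfrac58(x_1+x_2).$$
Indeed, $1+yg^*>0$ almost surely, and
$$P_{\mathcal D}(x)\,E_{\mathcal D}\Big[\frac y{1+yg^*}\,\Big|\,x\Big]=\frac{x_1x_2}{11},$$
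which is orthogonal to $1$, $x_1$ and $x_2$ as a vector in $\mathbb R^4$.

At $(-1,-1)$ we have $u=1/4$ but $g^*=-1/2$, so the limit misclassifies this point. The term $\pi(\tau)$ therefore cannot be dropped. By Corollary 3, flipping labels at any fixed rate in $(0,1/2)$ restores consistency.

**Example 3 (the LP is right and the exponential loss is wrong).** Keep the same $\mathcal X$ and $H$. Let $x$ be uniform and $u=\varepsilon+(2+x_1+x_2)/8$, with $\varepsilon\ge0$ small. The LP limit is $u$, which maximizes the conditional expected log-likelihood at each point.

Let $F$ minimize $E_{\mathcal D}e^{-yF(x)}$ over the span of $H$. By stationarity, the derivative of the conditional loss at $F(x)$ equals $c\,x_1x_2$ for some $c$. This derivative is increasing and vanishes at $\operatorname{artanh}u(x)$. So $F-\operatorname{artanh}u$ has the sign of $c\,x_1x_2$. By strict convexity of $\operatorname{artanh}$ on $[0,1)$,
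$$\sum_xx_1x_2\,(F-\operatorname{artanh}u)=-\sum_xx_1x_2\operatorname{artanh}u<0 ,$$
and hence $c<0$. For $\varepsilon=0$ this gives $F(-1,-1)<0$. The minimizer is continuous in $\varepsilon$, so the same holds for small $\varepsilon>0$, where it is the wrong sign.

**Example 4 (the exponential loss is right and the LP is near chance).** Let $y$ be uniform, and let $x_j=y\zeta_j$ for $j\le k+k^2$, where $k\ge2$. The signs $\zeta_j$ are independent of each other and of $y$. The first $k$ have mean $c=k^{-3/4}$, and the others have mean $c/2$. Let $V_1$ and $V_2$ be the averages of the two groups of signs, and let $H=\{\pm x_j\}$.

Half the log-odds is linear in $x$, and it minimizes the exponential loss (Friedman et al., 2000). Its error is $L^*\le P(V_2\le0)\le e^{-\sqrt k/8}$, by Hoeffding's inequality.

Every sign pattern has positive probability. By uniqueness and symmetry, $yg^*=aV_1+bV_2$ with $|a|+|b|\le1$. Since $\log(1+z)\le z$, the optimal value in Theorem 5 is at most $c(1+|a|)/2$. On the other hand, $\log(1+z)\ge z-4z^2$ for $z\ge-3/4$. So the choice $(a,b)=(3/4,0)$ has value at least
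$$\tfrac34c-\tfrac94\big(c^2+1/k\big)=\big(\tfrac34-o(1)\big)c .$$
Thus the optimal $a$ satisfies $|a|\ge1/2-o(1)$. As $k\to\infty$, $\sqrt k\,V_1$ tends in distribution to a standard normal variable, while $\sqrt k\,V_2\to0$ in probability. Hence $P_{\mathcal D}(yg^*<0)\to1/2$. It is therefore not enough for $K(H)$ to contain a Bayes classifier.

## 8. Conclusions

A zero minimum margin need not mean that nothing has been learned. Near the central path, the vote divided by the duality gap estimates the conditional mean of the label. It classifies at the minimax rate when that mean lies in the cone of the base classifiers and the noise is bounded below, and it is Bayes consistent for boundedly dense base classifiers on noisy data. Label noise removes the information from the optimum of the program, but it is also what makes the approach to that optimum reliable.

Two limitations should be noted. First, Wang et al. (2011) do not identify their solver, and we have not repeated their experiments. Our theorems give a mechanism that produces the pattern in their table, but do not establish that it was the one at work. Second, for base classifiers selected by AdaBoost, Theorem 4 controls the estimation error but does not show that the approximation term is small.

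It would be useful to know how large the imbalance is for the long-step solvers used in practice. It can be computed from their primal and dual output, and by Theorem 4 it is, together with the gap, the only property of the solver that the guarantee requires.
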